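\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=27mm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\indep}{\mathop{\perp\!\!\!\!\perp}}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\pen{{\rm pen}}
\def\expit{{\rm expit}}
\allowdisplaybreaks

\title{\large\bf Rate-Optimal Penalties for Doubly Robust Selection\\ of Nested Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-14mm}

\begin{abstract}
\noindent
Information criteria for causal inference correct Akaike's penalty for propensity score weighting, with the working models for confounding fixed in advance. We ask which penalty is right when the confounders have to be selected as well. For bounded outcomes, propensity scores bounded away from zero, and nested generalized linear causal models with bounded predictors and regular designs, we construct a doubly robust criterion and prove a finite-sample oracle inequality for every penalty. We prove matching lower bounds when treatment and outcome are binary, the causal models are successive refinements of subgroups or splines, and either the propensity score or the outcome regression is a logistic regression on $k$ out of $K$ arbitrarily distributed bounded covariates. Here $N^3\le K\le \exp(\sqrt N)$ and $D=k\log K\le N$, where $N$ is the sample size. In this setting, the worst-case risk of any estimator is matched within a constant factor, for all model sizes and sparsities at once, by our criterion with a suitable deterministic penalty. The minimax excess deviance of a model with $p$ parameters is of order $p+\min(pD^2/N,D)$. It can be attained when one of $p$ and $k$ is unknown, but not when both are. The unavoidable loss is then a factor of order $N^{1/3}$, and a penalty of order $N^{1/3}p$ attains it. A penalty of order $p$ is rate-optimal for $D\le\sqrt N$. Once $D$ exceeds a constant multiple of $\sqrt N$, however, every method whose risk is of order $p$ in unconfounded data has worst-case risk of order at least $\sqrt N$ in the smallest model.

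\medskip\noindent
Keywords: Adaptation; Complete class; High-dimensional confounding; Information criterion; Marginal structural model; Oracle inequality
\end{abstract}

\section{Introduction}
\label{sec1}

Suppose that a treatment has been assigned without randomization and that we wish to describe how its effect varies over a population. A marginal structural model does this by regressing the potential outcomes on some explanatory variables. Because each unit reveals only one potential outcome, the model is fitted with the help of working models for the propensity score and the outcome regression. Doubly robust estimation (Scharfstein et al.\ 1999; Bang and Robins 2005) requires only one of them to be correct. The analyst thus has two things to select: the size of the causal model, and the confounders in the working models.

For example, let the treatment and the outcome be binary, and let the candidate causal models allow separate effects in $1,2,4,8,\ldots$ subgroups of comparable size. Write $p$ for the number of parameters. Suppose that $K$ covariates, such as diagnosis codes, are recorded for $N$ units, and that either the propensity score or the outcome regression is a logistic regression on $k$ of them. We know neither which of the two it is, nor the covariates, nor $k$. Without confounding, one follows Akaike (1973) and adds a penalty proportional to $p$ to the deviance. The selected model then has an excess deviance of order $p$, as if the right model had been known (Shibata 1981; Barron et al.\ 1999). We ask what replaces this rule under confounding.

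Platt et al.\ (2013) combined a weighted likelihood with the penalty $2p$. Baba et al.\ (2017) showed for linear models that the weighting calls for a larger penalty. Baba and Ninomiya (2021) treated nonlinear models and general target populations, and derived an estimable penalty that is valid when either of two fixed-dimensional working models is correct. They left open the case in which there are many covariates and both selections have to be made. These papers justify a penalty by asymptotic unbiasedness, which does not by itself bound the risk of the selected model. Risk bounds for doubly robust losses are given by Foster and Syrgkanis (2023) and Lan and Syrgkanis (2024), among others. Their remainders are governed at best by the product of the two nuisance errors. In our example, with one working model wrong, such a remainder is of order $D=k\log K$ on the deviance scale.

In this paper, we determine up to constant factors all the worst-case risks that can be attained together in this example. The answer is expressed through
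\begin{align}
\Gamma(p,D)=p+\Omega(p,D),\qquad \Omega(p,D)=\min(pD^2/N,\ D).
\label{Gamma}
\end{align}
We construct a criterion whose excess deviance is bounded by its penalty plus the largest amount by which the penalty falls short of $\Gamma$, up to constants. This holds for arbitrary lists of working models, under the boundedness and design conditions of Section \ref{sec2}. In particular, the remainder $D$ disappears as long as $D\le\sqrt N$.

The converse results are proved under the conditions of Section \ref{sec4_1}. These require causal models with a local basis, $N^3\le K\le\exp(\sqrt N)$ and $D\le N$, and they leave the distribution of the $K$ covariates unrestricted. Our main result is that the criteria with deterministic penalties form a complete class up to a constant factor: no procedure, including cross-validation and model averaging, has worst-case risks that one of them cannot match. Two consequences have no counterpart in ordinary regression. First, any method that behaves like AIC in unconfounded data breaks down when $D$ reaches a constant multiple of $\sqrt N$. Its risk in the smallest model is then of order at least $\sqrt N$, although the minimax risk is still bounded. Second, either selection alone costs only a constant factor, whereas making both costs a factor of order $N^{1/3}$. This factor is attained by a penalty of order $N^{1/3}p$.

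Several earlier results are close to ours. For a scalar effect, a remainder of order $D/N$ is known when a designated working model is sparse (Athey et al.\ 2018; Wang and Shah 2024), and when either is correct and the other has a sparse limit (Smucler et al.\ 2019; Tan 2020). Baybutt and Navjeevan (2023) carry the latter approach over to a series model of given size. Gu et al.\ (2026) obtain a squared stochastic error for a general class modeling one designated nuisance function, and Bonvini et al.\ (2024) obtain a doubly robust bound of this type under additional smoothness. Han and Wang (2013) allow a fixed number of working models. Minimax rates for heterogeneous effects of given smoothness are derived by Kennedy et al.\ (2024) and Liu and Neykov (2026). These works do not address the joint selection problem. Its nearest analogues that we know lie outside causal inference. Cai and Guo (2017) show that confidence intervals cannot adapt to sparsity beyond $\sqrt N/\log K$, and Liu and Gao (2019) show that a density estimator cannot adapt to smoothness and to a contamination rate simultaneously.

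Section \ref{sec2} sets out the model and the working models. Section \ref{sec3} constructs the criterion and bounds its risk. Section \ref{sec4} gives a lower bound for all estimators, and Section \ref{sec5} combines the two bounds to choose the penalty. Section \ref{sec6} extends the risk bound to contaminated data, and Section \ref{sec7} concludes.

\section{Preparation}
\label{sec2}

\subsection{Model and assumption}
\label{sec2_1}

Let there be $H\ge2$ treatments. For $h=1,\ldots,H$, let $t^{(h)}\in\{0,1\}$ indicate that the $h$-th is assigned, so that $\sum_ht^{(h)}=1$, and let $y^{(h)}\in[0,1]$ be the potential outcome. We observe $N\ge2$ independent copies of the covariate $\bm z$, the assignment $\bm t=(t^{(1)},\ldots,t^{(H)})$ and $y=\sum_ht^{(h)}y^{(h)}$. Their common distribution is denoted by $P$. We assume that
\begin{align*}
y^{(h)}\indep t^{(h)}\mid\bm z,\qquad e^{(h)}(\bm z)\equiv\E(t^{(h)}\mid\bm z)\ge\eta
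\end{align*}
for a known $\eta>0$, and write $\mu^{(h)}(\bm z)=\E(y^{(h)}\mid\bm z)$.

As in Baba and Ninomiya (2021), the target population is obtained by rescaling the $h$-th treatment group by a known factor $d^{(h)}\ge0$. We normalize so that $\max_hd^{(h)}=1$, and put
\begin{align*}
s=\sum_hd^{(h)}t^{(h)},\qquad \omega(\bm z)=\E(s\mid\bm z),\qquad w^{(h)}(\bm z)=\omega(\bm z)/e^{(h)}(\bm z).
\end{align*}
Then $\eta\le\omega\le1$ and $w^{(h)}\le W\equiv1/\eta$.

The $m$-th causal model, $m=1,\ldots,M$, gives $y^{(h)}$ the log-likelihood $y^{(h)}g^{(h)}-b(g^{(h)})$, up to a term free of $g$, where $g^{(h)}(\bm z)=\bm\theta^\top\bm x_m^{(h)}(\bm z)$ and $\bm x_m^{(h)}(\bm z)\in\mathbb R^{p_m}$ is a known explanatory vector. The function $b$ has a continuous positive second derivative on $\mathbb R$, as in the logistic and Gaussian cases. Let $V_m$ be the linear space of such $g=(g^{(1)},\ldots,g^{(H)})$. We assume that $V_1\subset\cdots\subset V_M$, that $1\le p_1<\cdots<p_M\le N$, and that, for a known $A\ge1$,
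\begin{align}
|\bm x_m^{(h)}(\bm z)|^2\le Ap_m,\qquad \sum_h\E(\bm x_m^{(h)}\bm x_m^{(h)\top})\succeq\bm I.
\label{design}
\end{align}
Here $|\cdot|$ is the Euclidean norm. With $\|g\|^2=\sum_h\E\{g^{(h)}(\bm z)^2\}$, the second condition says that $|\bm\theta|\le\|g\|$. We fit the model over the compact convex set $\mathcal G_m=\{g\in V_m:\sup_{h,\bm z}|g^{(h)}(\bm z)|\le B\}$, where $B\ge1$ is fixed.

The risk is the expected deviance in the target population, computed with the true weights:
\begin{align*}
R(g)=-2N\sum_h\E[t^{(h)}w^{(h)}\{yg^{(h)}-b(g^{(h)})\}]=2N\sum_h\E[\omega\{b(g^{(h)})-\mu^{(h)}g^{(h)}\}].
\end{align*}
None of the models needs to be correct. If $g_m$ minimizes $R$ over $\mathcal G_m$, strong convexity gives
\begin{align}
R(g)-R(g_m)\ge cN\|g-g_m\|^2\qquad(g\in\mathcal G_m).
\label{convex}
\end{align}

Throughout, $c$ and $C$ are positive constants that depend only on $(H,\eta,A,B,b)$. The letter $\xi$ denotes a nonnegative random variable with $\E(\xi)\le C$ that depends on neither $m$ nor $g$. All three may change from line to line. We often use the fact that $\E(e^X)\le1$ implies $X\le\xi$. For instance, a sum $T$ of independent variables with values in $[0,C]$ satisfies $\E(e^{T/C})\le e^{2\E(T)/C}$, and hence
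\begin{align}
T\le2\E(T)+\xi.
\label{sum}
\end{align}

\subsection{Working models}
\label{sec2_2}

For each $h$, the analyst supplies two finite or countable lists of functions of $\bm z$. One consists of candidates $w_1^{(h)},w_2^{(h)},\ldots$ for the weight, with values in $[0,W]$. The other consists of candidates $\mu_1^{(h)},\mu_2^{(h)},\ldots$ for the outcome regression, with values in $[0,1]$. We measure the difficulty of the confounding by
\begin{align}
D(P)=\max_h\min_{j_1,j_2}\big\{\log j_1+\log j_2+N\|w^{(h)}-w_{j_1}^{(h)}\|_2\,\|\mu^{(h)}-\mu_{j_2}^{(h)}\|_2\big\},
\label{Ddef}
\end{align}
where $\|\cdot\|_2$ is the norm of $L_2(P)$. This quantity is unknown to the analyst.

Definition \eqref{Ddef} expresses double robustness. If, for each $h$, one of the first $J$ entries of either list is correct, then $D(P)\le\log J$, however wrong the other list is. Suppose next that the two working models are Lipschitz in a bounded parameter of fixed dimension, and that one of them is correct. Listing a grid of mesh $1/N$ then gives $D(P)={\rm O}(\log N)$. Estimates computed from a separate sample may also be placed at the head of the lists. In that case $D(P)$ is at most $N$ times the usual product of errors.

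\section{Doubly robust criterion}
\label{sec3}

\subsection{Construction of the goodness-of-fit term}
\label{sec3_1}

We treat each $h$ separately and omit it from the notation until the end of this subsection. Write $\bm\nu=(\nu_1,\nu_2)^\top=(w,\mu)^\top$, $\nu_{j,1}=w_j$ and $\nu_{j,2}=\mu_j$. For $\bm v$ in the rectangle $\mathcal B=[0,W]\times[0,1]$, define a pseudo-outcome and a pair of residuals by
\begin{align*}
Y_i(\bm v)=s_iv_2+t_iv_1(y_i-v_2),\qquad \bm r_i(\bm v)=\big(s_i-t_iv_1,\ t_i(y_i-v_2)\big)^\top.
\end{align*}
Both residuals lie in $[-W,W]$. Let $\mathcal F_i$ be generated by $\bm z_1,\ldots,\bm z_N$ and by the first $i$ assignments and outcomes. For $\mathcal F_{i-1}$-measurable $\bm v$, we have
\begin{align}
\E\{\bm r_i(\bm v)\mid\mathcal F_{i-1}\}&=e(\bm z_i)\{\bm\nu(\bm z_i)-\bm v\},
\label{rmean}\\
\E\{Y_i(\bm v)\mid\mathcal F_{i-1}\}&=\omega(\bm z_i)\mu(\bm z_i)-e(\bm z_i)\{w(\bm z_i)-v_1\}\{\mu(\bm z_i)-v_2\}.
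\label{Ymean}
\end{align}

We choose a value $\hat{\bm\nu}_i\in\mathcal B$ for each unit in turn, using $\bm z_i$ and the earlier units. Sequential pseudo-outcomes have been used, for example, by Luedtke and van der Laan (2016). Our choice of $\hat{\bm\nu}_i$ follows the principle of defensive forecasting (Vovk et al.\ 2005): we set up a family of bets and choose values against which the family cannot profit. There is one bet for each list position $j$, coordinate $a\in\{1,2\}$ and causal model $m$. It gains if $\nu_{j,a}$ predicts better than our values, and also if substituting $\nu_{j,a}$ for our values would move the score of model $m$.

Put $\bar a=3-a$, $\kappa_0=\eta^3/32$ and $\kappa_1=\eta^3/4$. Suppressing the index $(j,a,m)$, define
\begin{align*}
&\delta_i(\bm v)=\nu_{j,a}(\bm z_i)-v_a,\qquad
\bm\phi_i=\frac{\bm x_m(\bm z_i)}{\sqrt{Ap_m}},\qquad
\bm S_i=\sum_{n\le i}\delta_n(\hat{\bm\nu}_n)r_{n,\bar a}(\hat{\bm\nu}_n)\bm\phi_n,\\
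&q_i=\frac{\bm\phi_i^\top\bm S_{i-1}}{\sqrt{1+|\bm S_{i-1}|^2}},\qquad
G_i(\bm v)=\kappa_0\delta_i(\bm v)\{r_{i,a}(\bm v)+\kappa_1q_ir_{i,\bar a}(\bm v)\}.
\end{align*}
Since $|q_i|\le1$, we have $|G_i|\le2\kappa_0W|\delta_i|\le1/2$. The total capital of the bets is
\begin{align*}
\Lambda_i=\sum_{j,a,m}\frac{1}{2j(j+1)M}\prod_{n\le i}\{1+G_n(\hat{\bm\nu}_n)\}.
\end{align*}
It is positive and finite, and $\Lambda_0\le1$.

The increment has the form $\Lambda_i-\Lambda_{i-1}=\bm F_i(\hat{\bm\nu}_i)^\top\bm r_i(\hat{\bm\nu}_i)$, where $\bm F_i:\mathcal B\to\mathbb R^2$ is an affine map computed from $\bm z_i$ and the earlier units. We define $\hat{\bm\nu}_i$ as the lexicographically smallest solution of
\begin{align}
\bm F_i(\hat{\bm\nu}_i)^\top(\bm v-\hat{\bm\nu}_i)\le0\qquad\text{for all }\bm v\in\mathcal B.
\label{VI}
\end{align}
The solutions are the fixed points of the map that sends $\bm v$ to the projection of $\bm v+\bm F_i(\bm v)$ on $\mathcal B$. They therefore form a compact set, which is nonempty by Brouwer's theorem. Taking $\bm v=\bm\nu(\bm z_i)$ in \eqref{VI} and using \eqref{rmean}, we find that $\Lambda_i$ is a supermartingale. Hence
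\begin{align}
\log\Lambda_N\le\xi.
\label{capital}
\end{align}

We now restore $h$ and put $\tilde y_i^{(h)}=Y_i^{(h)}(\hat{\bm\nu}_i^{(h)})$. For deterministic numbers $\pen(m)\ge0$, the sequential doubly robust information criterion is
\begin{align*}
{\rm SDRIC}(m)=\min_{g\in\mathcal G_m}\hat R(g)+\pen(m),\qquad
\hat R(g)=2\sum_{i=1}^N\sum_{h=1}^H\{s_ib(g^{(h)}(\bm z_i))-\tilde y_i^{(h)}g^{(h)}(\bm z_i)\}.
\end{align*}
The function $\hat R$ is convex and is common to all models. We write $\hat m$ for a minimizer of the criterion and $\hat g$ for a minimizer of $\hat R$ over $\mathcal G_{\hat m}$, both chosen measurably.

\subsection{Error of the pseudo-outcomes}
\label{sec3_2}

Fix $h$ again, write $D=D(P)$, and let $(j_1,j_2)$ attain the minimum in \eqref{Ddef}. For $a=1,2$, put $\Delta_{a,i}=\nu_a(\bm z_i)-\nu_{j_a,a}(\bm z_i)$ and $\bar\Delta_a=\|\nu_a-\nu_{j_a,a}\|_2$. Consider the bet $(j_a,a,m)$. We write $\delta_{a,i}$ and $\bm r_i$ for $\delta_i(\hat{\bm\nu}_i)$ and $\bm r_i(\hat{\bm\nu}_i)$, write $\bm S_{a,m}$ for $\bm S_N$, and put $Q_a=\sum_i\delta_{a,i}^2$.

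The capital of one bet, multiplied by its initial weight, is at most $\Lambda_N$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, $4\kappa_0W^2=\eta/8$ and $M\le N$, it follows from \eqref{capital} that
\begin{align}
\sum_i\delta_{a,i}r_{i,a}+\kappa_1\sum_iq_i\delta_{a,i}r_{i,\bar a}-\frac\eta8Q_a\le C(\log j_a+\log N)+\xi.
\label{onebet}
\end{align}
We bound the two sums from below. By \eqref{rmean}, the conditional mean of $\delta_{a,i}r_{i,a}$ is
\begin{align*}
e(\bm z_i)\delta_{a,i}(\delta_{a,i}+\Delta_{a,i})\ge\frac\eta2\delta_{a,i}^2-\frac12\Delta_{a,i}^2.
\end{align*}
Let $X$ be the sum of these conditional means minus $\sum_i\delta_{a,i}r_{i,a}$. Hoeffding's lemma, applied at each step, gives $\E\{\exp(\tau X-\tau^2W^2Q_a/2)\}\le1$ for $\tau>0$. With $\tau=\eta^3/4$ we obtain $X\le\eta Q_a/8+\xi$. Together with \eqref{sum}, this yields
\begin{align}
\sum_i\delta_{a,i}r_{i,a}\ge\frac{3\eta}8Q_a-N\bar\Delta_a^2-\xi.
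\label{first}
\end{align}
For the second sum, the Hessian of $\bm S\mapsto(1+|\bm S|^2)^{1/2}$ is at most the identity. Summing Taylor's inequality over $i$ gives
\begin{align*}
|\bm S_{a,m}|\le1+\sum_iq_i\delta_{a,i}r_{i,\bar a}+\frac{W^2}2Q_a.
\end{align*}
We substitute both bounds into \eqref{onebet} and use $\kappa_1W^2/2=\eta/8$. The coefficient of $Q_a$ that remains is $\eta/8$, and therefore
\begin{align}
Q_a+\max_m|\bm S_{a,m}|\le C(\log j_a+\log N+N\bar\Delta_a^2)+\xi\qquad(a=1,2).
\label{key}
\end{align}

Now choose $a$ so that $\bar\Delta_a\le\bar\Delta_{\bar a}$. For this $a$, the right-hand side of \eqref{key} is at most $C(D+\log N)+\xi$. Let $\check{\bm\nu}_i$ be $\hat{\bm\nu}_i$ with its $a$-th coordinate replaced by $\nu_{j_a,a}(\bm z_i)$. The function $Y_i$ is affine in $v_a$ with slope $r_{i,\bar a}$, so that $\tilde y_i=Y_i(\check{\bm\nu}_i)-\delta_{a,i}r_{i,\bar a}$. Put
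\begin{align*}
\zeta_i=Y_i(\check{\bm\nu}_i)-\E\{Y_i(\check{\bm\nu}_i)\mid\mathcal F_{i-1}\},\qquad
\epsilon_i=\nu_{\bar a}(\bm z_i)-\hat\nu_{i,\bar a}=\Delta_{\bar a,i}+\delta_{\bar a,i}.
\end{align*}
Then \eqref{Ymean} gives
\begin{align}
\tilde y_i=\omega(\bm z_i)\mu(\bm z_i)+\zeta_i+\beta_i,\qquad
\beta_i=-\delta_{a,i}r_{i,\bar a}-e(\bm z_i)\Delta_{a,i}\epsilon_i.
\label{decomp}
\end{align}

The first part of $\beta_i$ is controlled by \eqref{key}. The second vanishes almost surely if $\bar\Delta_a=0$. Otherwise, let $\tau=\bar\Delta_{\bar a}/\bar\Delta_a\ge1$. Since $|\epsilon_i|\le W$, distinguishing whether $\tau|\Delta_{a,i}|\ge1$ shows that
\begin{align*}
|\Delta_{a,i}\epsilon_i|\le W\min(|\Delta_{a,i}|,\tau\Delta_{a,i}^2)+\frac{\epsilon_i^2}\tau
\le W\min(|\Delta_{a,i}|,\tau\Delta_{a,i}^2)+\frac{2\Delta_{\bar a,i}^2+2\delta_{\bar a,i}^2}\tau.
\end{align*}
We sum over $i$, apply \eqref{sum} to the terms involving $\Delta$, and apply \eqref{key} to $Q_{\bar a}$. Because $\tau\bar\Delta_a^2=\bar\Delta_{\bar a}^2/\tau=\bar\Delta_1\bar\Delta_2$, the result is $\sum_i|\Delta_{a,i}\epsilon_i|\le C(D+\log N)+\xi$. Finally,
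\begin{align*}
\sum_i\beta_i^2\le C\Big(Q_a+\sum_i|\Delta_{a,i}\epsilon_i|\Big),\qquad
\Big|\sum_i\beta_i\bm x_m(\bm z_i)\Big|\le\sqrt{Ap_m}\Big(|\bm S_{a,m}|+\sum_i|\Delta_{a,i}\epsilon_i|\Big).
\end{align*}
This proves the following lemma.

\begin{lemma}
Under the assumptions of Section \ref{sec2}, the pseudo-outcomes for each $h$ satisfy \eqref{decomp}, where the $\zeta_i$ are martingale differences for $(\mathcal F_i)$ with $|\zeta_i|\le C$, and
\begin{align*}
\sum_i\beta_i^2+\max_m\frac1{\sqrt{p_m}}\Big|\sum_i\beta_i\bm x_m(\bm z_i)\Big|\le C\{D(P)+\log N\}+\xi.
\end{align*}
\end{lemma}

These are the bounds that would hold if we had unbiased pseudo-outcomes and about $D(P)+\log N$ of them had been altered by a bounded amount.

\subsection{Risk of the selected model}
\label{sec3_3}

For $g\in\mathcal G_m$, put $u=g-g_m$. The difference $(\hat R-R)(g)-(\hat R-R)(g_m)$ is twice the sum over $h$ of
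\begin{align}
\sum_i\{\ell_i-\E(\ell_i)\}-\sum_i\zeta_iu_i-\sum_i\beta_iu_i,
\label{three}
\end{align}
where $u_i=u^{(h)}(\bm z_i)$ and
\begin{align*}
\ell_i=s_i\{b(g_m^{(h)}(\bm z_i)+u_i)-b(g_m^{(h)}(\bm z_i))\}-\omega(\bm z_i)\mu^{(h)}(\bm z_i)u_i.
\end{align*}
We bound the three terms simultaneously for all $m$ and $g$. Let $\gamma\in(0,1)$ be a constant to be chosen below.

In the first term, $\ell_i$ is a bounded, $C$-Lipschitz function of $u_i$ that vanishes at $0$. Let $Z_r$ be the supremum of $|\sum_i\{\ell_i-\E(\ell_i)\}|$ over $g\in\mathcal G_m$ with $\|u\|\le r$. Let $\sigma_i$ be independent random signs. Symmetrization and the contraction inequality (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12), followed by \eqref{design}, give
\begin{align*}
\E(Z_r)\le C\,\E\Big(\sup_{\|u\|\le r}\Big|\sum_i\sigma_iu_i\Big|\Big)\le Cr\,\E\Big|\sum_i\sigma_i\bm x_m^{(h)}(\bm z_i)\Big|\le Cr\sqrt{Np_m}.
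\end{align*}
For summands bounded by $C$ with variances at most $Cr^2$, Talagrand's inequality (Bousquet 2002) states that $Z_r\le2\E(Z_r)+C(r\sqrt{Nx}+x)$ with probability at least $1-e^{-x}$. This bound is at most $\gamma Nr^2/8+C(p_m+x)$. We apply it with $Nr^2=4^n$ and $x=x_0+m+n$, for all $n\ge0$ and $m\ge1$. The total failure probability is at most $e^{-x_0}$. We have $m\le p_m$ and $Cn\le\gamma4^n/8+C'$ for a constant $C'$, and the smallest $n$ with $N\|u\|^2\le4^n$ satisfies $4^n\le4N\|u\|^2+1$. Integrating over $x_0$, we obtain
\begin{align}
\Big|\sum_i\{\ell_i-\E(\ell_i)\}\Big|\le\gamma N\|u\|^2+Cp_m+\xi.
\label{emp}
\end{align}
The same argument with $u_i^2$ in place of $\ell_i$ gives
\begin{align}
\sum_iu_i^2\le2N\|u\|^2+Cp_m+\xi.
\label{norm}
\end{align}

For the second term, let $\bm\Pi_m$ be the orthogonal projection of $\mathbb R^N$ on $\{(u^{(h)}(\bm z_i))_i:u\in V_m\}$. It is $\mathcal F_0$-measurable and has rank at most $p_m$. Hoeffding's lemma gives $\E\{\exp(\bm\alpha^\top\bm\zeta)\mid\mathcal F_0\}\le\exp(C|\bm\alpha|^2)$ for every $\bm\alpha\in\mathbb R^N$. Averaging over $\bm\alpha\sim{\rm N}(\bm0,2c\bm\Pi_m)$ with a small $c$ yields $\E\{\exp(c|\bm\Pi_m\bm\zeta|^2)\}\le e^{p_m}$. Thus $\sum_m\exp(c|\bm\Pi_m\bm\zeta|^2-2p_m)$ has expectation at most $1$, and
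\begin{align}
\Big|\sum_i\zeta_iu_i\Big|\le\gamma\sum_iu_i^2+\frac{|\bm\Pi_m\bm\zeta|^2}{4\gamma}\le\gamma\sum_iu_i^2+Cp_m+\xi.
\label{mart}
\end{align}

For the third term, let $T=C(D+\log N)+\xi$ be the bound in the lemma. Then $|\sum_i\beta_iu_i|$ is at most $\|u\|\sqrt{p_m}\,T$, and also at most $(T\sum_iu_i^2)^{1/2}$. Consequently,
\begin{align}
\Big|\sum_i\beta_iu_i\Big|\le\gamma\max\Big(N\|u\|^2,\sum_iu_i^2\Big)+\frac{\Omega(p_m,T)}{4\gamma}.
\label{biasterm}
\end{align}
The function $\Omega(p,\cdot)$ is nondecreasing, and multiplying its argument by $x\ge1$ multiplies it by at most $x^2$. Moreover, $\Omega(p,\log N)\le p$ and $\Omega(p,\xi)\le\xi$. Hence $\Omega(p_m,T)\le C\Gamma(p_m,D)+\xi$.

We combine \eqref{three}--\eqref{biasterm} and choose $\gamma$ small enough in relation to \eqref{convex}. With $U_m=C\Gamma(p_m,D)+\xi$, this gives
\begin{align}
|(\hat R-R)(g)-(\hat R-R)(g_m)|\le\frac14\{R(g)-R(g_m)\}+U_m\qquad(g\in\mathcal G_m,\ m\le M).
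\label{dev}
\end{align}

Now fix $m$, and let $l=\max(m,\hat m)$ and $L(g)=R(g)-R(g_l)$. Both $\hat g$ and $g_m$ belong to $\mathcal G_l$. The definition of $\hat m$ and \eqref{dev} imply that
\begin{align}
R(\hat g)-R(g_m)\le\pen(m)-\pen(\hat m)+\frac14\{L(\hat g)+L(g_m)\}+2U_l.
\label{basic}
\end{align}
If $\hat m\le m$, then $L(g_m)=0$ and the left-hand side equals $L(\hat g)$. It is therefore at most $(4/3)\pen(m)+3U_m$. If $\hat m>m$, then $\hat R(\hat g)\le\hat R(g_l)$ and \eqref{dev} give $L(\hat g)\le4U_l/3$. In this case either the left-hand side of \eqref{basic} is negative, or $L(g_m)\le L(\hat g)$ and it is at most $\pen(m)+3U_l-\pen(l)$. In every case,
\begin{align*}
R(\hat g)-R(g_m)\le3\pen(m)+\max_{l\ge m}\{3U_l-\pen(l)\}_+,
\end{align*}
where $x_+=\max(x,0)$. Taking expectations proves the first theorem.

\begin{theorem}
\label{th1}
Under the assumptions of Section \ref{sec2}, there is a constant $C_0$, depending only on $(H,\eta,A,B,b)$, such that for every nonnegative deterministic penalty and every $m$,
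\begin{align*}
\E\{R(\hat g)\}\le\min_{g\in\mathcal G_m}R(g)+3\pen(m)+\max_{l\ge m}\{C_0\Gamma(p_l,D(P))-\pen(l)\}_++C_0.
\end{align*}
\end{theorem}

For example, take $\pen(m)=2C_0p_m$. Whenever $D(P)\le\sqrt N$, the risk of the selected model exceeds the best risk in any model $m$ by at most $7C_0p_m$. The lists may thus contain $\exp(\sqrt N)$ candidates, of which only one is correct for each treatment, and the bound has the same order as in a randomized experiment.

\section{Lower bound for all estimators}
\label{sec4}

\subsection{Model with sparse confounding}
\label{sec4_1}

In Sections \ref{sec4} and \ref{sec5}, we let $H=2$, $y\in\{0,1\}$, $b(x)=\log(1+e^x)$ and $\eta=1/4$, and write $\expit(x)=1/(1+e^{-x})$. The treatments are labeled so that $d^{(2)}=1$ and $d^{(1)}=d\in[0,1]$. This covers the effects in the whole population, on the treated and on the untreated.

The covariate is $\bm z=(z^{[0]},z^{[1]},\ldots,z^{[K]})$. The causal models depend only on the effect modifier $z^{[0]}$, whose distribution is fixed. The other coordinates take values in $[-1,1]$, and their conditional distribution given $z^{[0]}$ is arbitrary. In addition to \eqref{design}, we assume that
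\begin{align}
N\ge8,\qquad N^3\le K\le\exp(\sqrt N),\qquad p_1\le A,\qquad p_{m+1}\le Ap_m,\qquad p_M\ge\sqrt N.
\label{sizes}
\end{align}
We also assume that the models have a local basis. This means that for each $m$ there are at least $p_m/A$ functions $\psi$ of $z^{[0]}$, with values in $[0,1]$ and pairwise disjoint sets $\{\psi>0\}$, such that
\begin{align}
(\psi,0)\in V_m,\qquad \P(\psi>0)\le A/p_m,\qquad \E(\psi^2)\ge1/(Ap_m).
\label{local}
\end{align}
The subgroup models of Section \ref{sec1} satisfy \eqref{design} and \eqref{local} with indicator functions. So do splines of a fixed degree on dyadic knots, fitted separately for the two treatments, when $z^{[0]}$ has a density bounded above and below on an interval.

Put $D_k=k\log K$, and let $k$ range over the integers with $0\le D_k\le N$. We call $\expit(\alpha_0+\sum_{j\ge1}\alpha_jz^{[j]})$ a $k$-sparse function if all $|\alpha_j|\le N$ and at most $k$ of $\alpha_1,\ldots,\alpha_K$ are nonzero. For $k\ge1$, let $\mathcal P(k)$ consist of the distributions with $1/4\le e^{(1)}\le3/4$ for which either $e^{(1)}$ is $k$-sparse or both $\mu^{(1)}$ and $\mu^{(2)}$ are. Let $\mathcal P(0)$ consist of the unconfounded distributions with $e^{(1)}\equiv1/2$.

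The true causal regression $g^*$ is defined by
\begin{align*}
\expit(g^{*(h)})=\E(\omega\mu^{(h)}\mid z^{[0]})/\E(\omega\mid z^{[0]}),
\end{align*}
and $\mathcal P(m,k)$ is the subset of $\mathcal P(k)$ on which $g^*\in\mathcal G_m$. An estimator $\tilde g$ is any measurable, possibly randomized, rule that returns a pair of functions of $z^{[0]}$. It need not belong to any of the models. Its risk profile is
\begin{align*}
\rho_{\tilde g}(m,k)=\sup_{P\in\mathcal P(m,k)}\E\{R(\tilde g)-R(g^*)\},
\end{align*}
which is nondecreasing in both arguments.

To apply Theorem \ref{th1}, we list the sparse functions whose coefficients are multiples of $N^{-2}$, in order of increasing sparsity and starting with the constant $1/2$. They serve as candidates for $\mu^{(h)}$. After truncation to $[1/4,3/4]$, they serve as candidates for $e^{(1)}$, and so give candidates for $w^{(h)}$. At most $\{(K+1)(2N^3+1)\}^{k+1}\le K^{3(k+1)}$ of them are $k$-sparse, and every $k$-sparse function is uniformly within $(k+1)N^{-2}$ of one of these. Taking the first entry of the other list in \eqref{Ddef}, we see that $D(P)\le CD_k$ on $\mathcal P(k)$, also for $k=0$. Hence there is a constant $C_1$ such that
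\begin{align}
\rho_{\hat g}(m,k)\le3\pen(m)+\max_{l\ge m}\{C_1\Gamma(p_l,D_k)-\pen(l)\}_++C_1.
\label{upper}
\end{align}

\subsection{Confounding that imitates effect modification}
\label{sec4_2}

Let $\tilde g$ be any estimator, and write $\tilde f=\expit(\tilde g^{(1)})$ and $f^*=\expit(g^{*(1)})$. The excess risk is $2N$ times a sum of $\omega$-weighted Kullback--Leibler divergences between Bernoulli distributions. Pinsker's inequality and $\omega\ge1/4$ therefore give
\begin{align}
R(\tilde g)-R(g^*)\ge N\|\tilde f-f^*\|_2^2.
\label{pinsker}
\end{align}
We also use the two-point inequality. If two distributions of the whole sample are at total variation distance at most $1/2$, then for any functions $f_0$ and $f_1$ the corresponding expectations satisfy
\begin{align}
\E_0\|\tilde f-f_0\|_2^2+\E_1\|\tilde f-f_1\|_2^2\ge\|f_0-f_1\|_2^2/4.
\label{two}
\end{align}
Indeed, the sum of the two losses is always at least $\|f_0-f_1\|_2^2/2$, and the minimum of the two distributions has mass at least $1/2$. Note also that $x/5\le\expit(x)-1/2\le x/4$ for $x\in[0,1]$.

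We begin with the usual cost of $p_l$ parameters. Take the functions $\psi_n$ of model $l$ in \eqref{local}, and let $\tau=\{p_l/(AN)\}^{1/2}\le1$. Set $z^{[1]}=\cdots=z^{[K]}=0$, $e^{(1)}=\mu^{(2)}=1/2$ and $\mu^{(1)}=\expit(\tau\sum_n\sigma_n\psi_n)$ with $\sigma_n\in\{0,1\}$. These distributions belong to $\mathcal P(l,0)$. Since $b''\le1/4$, changing one $\sigma_n$ changes the distribution of the sample by a Kullback--Leibler divergence of at most $N\tau^2A/(8p_l)=1/8$. It changes $f^*$ on $\{\psi_n>0\}$ by at least $\tau^2/(25Ap_l)$ in squared norm. Following Assouad's method, we apply \eqref{two} to the loss on each of these disjoint sets, average over $\bm\sigma$ and add. With \eqref{pinsker}, this gives
\begin{align}
\rho_{\tilde g}(l,0)\ge cp_l.
\label{assouad}
\end{align}

Next, let $k\ge1$ and $D=D_k$. We construct an unconfounded distribution with an effect in one subgroup, and confounded distributions with no average effect in any subgroup, that the data cannot tell apart. Perturbing both nuisance functions together is the device of Robins and Ritov (1997). The average over supports is evaluated as in sparse signal detection (Ingster et al.\ 2010; Cai and Guo 2017).

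Let $l'$ be the largest index with $l'\le l$ and $p_{l'}\le AN/D$, and write $p=p_{l'}$. It exists because $p_1\le A$. By \eqref{sizes}, either $l'=l$ or $p>N/D$. In both cases,
\begin{align}
pD^2/N\ge\Omega(p_l,D).
\label{choice}
\end{align}
Take one function $\psi$ of model $l'$ in \eqref{local}, and put
\begin{align*}
\tau=\frac{pD}{6AN}\le\frac16,\qquad \gamma=\frac1{4(1+d)}\in\Big[\frac18,\frac14\Big],\qquad
\pi(z^{[0]})=\frac{\expit\{\tau\psi(z^{[0]})\}-1/2}\gamma.
\end{align*}
Then $0\le\pi\le2\tau\psi\le1$ and $\bar\pi\equiv\E(\pi)\le2\tau A/p=D/(3N)$.

Form $k$ disjoint blocks of $n=\lfloor K/k\rfloor$ covariates each. Given $z^{[0]}$, a unit is active with probability $\pi(z^{[0]})$. An active unit chooses one block uniformly at random, and its covariates in that block are independent random signs. All its other covariates are $0$, as are all $K$ covariates of an inactive unit. This distribution of $\bm z$, and the choice $\mu^{(2)}=1/2$, are common to all the distributions below.

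Under $P_0$, let $e^{(1)}=1/2$, and let $\mu^{(1)}$ be $1/2+\gamma$ for active units and $1/2$ for inactive ones. Then $f^*=1/2+\gamma\pi=\expit(\tau\psi)$, so that $P_0\in\mathcal P(l,0)$.

For a set $J$ that contains one covariate from each block, put $\sigma_J=\sum_{j\in J}z^{[j]}$. It is a random sign for active units and $0$ for inactive ones. Under $P_J$, let
\begin{align*}
e^{(1)}=\expit(\sigma_J\log3)=\frac12+\frac{\sigma_J}4,\qquad
\mu^{(1)}=\frac12+\Big(\gamma-\frac18\Big)\sigma_J^2+\frac{\sigma_J}4.
\end{align*}
Here $\omega=(1+d)/2-(1-d)\sigma_J/4$. The average of $\omega(\mu^{(1)}-1/2)$ over $\sigma_J=\pm1$ is
\begin{align*}
\frac{1+d}2\Big(\gamma-\frac18\Big)-\frac{1-d}{16}=0.
\end{align*}
Hence $g^*=0$ and $P_J\in\mathcal P(1,k)$.

The averages of $e^{(1)}$ and $e^{(1)}\mu^{(1)}$ over $\sigma_J=\pm1$ are $1/2$ and $(1/2+\gamma)/2$, which are their values for active units under $P_0$. It follows that ${\rm d}P_J/{\rm d}P_0=1+\sigma_Jq(\bm t,y)$ for a function $q$ that does not depend on $J$. Since this ratio is nonnegative for both signs, $|q|\le1$. Under $P_0$, the signs of an active unit are independent of $(\bm t,y)$, and so
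\begin{align*}
\E_0\Big(\frac{{\rm d}P_J}{{\rm d}P_0}\frac{{\rm d}P_{J'}}{{\rm d}P_0}\Big)=1+\E_0(\sigma_J\sigma_{J'}q^2)\le1+\frac{\bar\pi\,|J\cap J'|}k.
\end{align*}
For independent uniform $J$ and $J'$, the size $|J\cap J'|$ is binomial with parameters $k$ and $1/n$. The chi-squared divergence of the uniform mixture of the $P_J^N$ from $P_0^N$ therefore satisfies
\begin{align*}
1+\chi^2\le\Big(1+\frac{e^{N\bar\pi/k}-1}n\Big)^k\le\exp\Big(\frac{kK^{1/3}}n\Big)\le\exp\Big(\frac{2k^2}{K^{2/3}}\Big)\le\exp\Big\{\frac2{(\log K)^2}\Big\}\le2,
\end{align*}
where we used $k\le N/\log K\le K^{1/3}/\log K$. The total variation distance is thus at most $1/2$. By \eqref{pinsker}, \eqref{two} and \eqref{choice},
\begin{align*}
\rho_{\tilde g}(l,0)+\rho_{\tilde g}(1,k)\ge\frac N4\|\expit(\tau\psi)-1/2\|_2^2\ge\frac{N\tau^2}{100Ap}=\frac{pD^2}{3600A^3N}\ge c\,\Omega(p_l,D).
\end{align*}
Combining this with \eqref{assouad} proves the second theorem.

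\begin{theorem}
\label{th2}
In the setting of Section \ref{sec4_1}, there is a constant $c_1\in(0,1]$, depending only on $A$, such that every estimator $\tilde g$ satisfies
\begin{align*}
\rho_{\tilde g}(l,0)+\rho_{\tilde g}(1,k)\ge c_1\Gamma(p_l,D_k)\qquad\text{for all $l$ and $k$}.
\end{align*}
\end{theorem}

The left-hand side involves only two easy problems: a large model without confounding, and the smallest model with confounding. The right-hand side belongs to the problem in which both difficulties are present. An estimator that is not told which easy problem it faces must pay the price of the hard one in at least one of them. Trade-offs between two parameter sets are familiar from adaptive estimation of a function at a point (Brown and Low 1996). Here one arises for a global loss.

\section{Choice of the penalty}
\label{sec5}

\subsection{Completeness of the penalized criteria}
\label{sec5_1}

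We now show that Theorem \ref{th2} is the only restriction on a risk profile. Let $r(m,k)$ be finite, nonnegative and nondecreasing in both arguments, and suppose that
\begin{align}
r(l,0)+r(1,k)\ge\Gamma(p_l,D_k)\qquad\text{for all $l$ and $k$}.
\label{feasible}
\end{align}
Take $\pen(m)=C_1r(m,0)$. The maximum in \eqref{upper} is then at most $C_1r(1,k)$. Also, \eqref{feasible} with $(l,k)=(1,0)$ gives $1\le2r(1,0)$. Therefore
\begin{align*}
\rho_{\hat g}(m,k)\le3C_1r(m,0)+C_1r(1,k)+2C_1r(1,0)\le6C_1r(m,k).
\end{align*}
Given any estimator $\tilde g$, the function $r=\min(\rho_{\tilde g}/c_1,2N)$ satisfies \eqref{feasible}, by Theorem \ref{th2} and the bound $\Gamma(p_l,D_k)\le2N$. We have thus proved our main result.

\begin{theorem}
\label{th3}
Consider the setting of Section \ref{sec4_1}.

(a) If a finite, nonnegative and nondecreasing $r$ satisfies \eqref{feasible}, then SDRIC with $\pen(m)=C_1r(m,0)$ has $\rho_{\hat g}\le6C_1r$. Conversely, the risk profile of every estimator, divided by $c_1$, satisfies \eqref{feasible}.

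(b) For every estimator $\tilde g$, SDRIC with $\pen(m)=C_1\min\{\rho_{\tilde g}(m,0)/c_1,2N\}$ satisfies
\begin{align*}
\rho_{\hat g}(m,k)\le\frac{6C_1}{c_1}\rho_{\tilde g}(m,k)\qquad\text{for all $m$ and $k$}.
\end{align*}
\end{theorem}

Thus the penalty of a model is, up to a constant, the risk that one agrees to bear in that model when there happens to be no confounding. Once this has been decided, the criterion gives the best available order of risk at every level of confounding. In particular, estimating the penalty from the data cannot improve the profile by more than a constant factor.

\subsection{Case of known sparsity or known model}
\label{sec5_2}

By monotonicity and Theorem \ref{th2}, every estimator has $\rho_{\tilde g}(m,k)\ge c_1\Gamma(p_m,D_k)/2$. If $k$ is given, we take $\pen(l)=C_1\Gamma(p_l,D_k)$, and \eqref{upper} yields $\rho_{\hat g}(m,k)\le4C_1\Gamma(p_m,D_k)$ for all $m$. If $m$ is given, we take $\pen(l)=0$ for $l\le m$ and $\pen(l)=2C_1N$ for $l>m$. Then \eqref{upper} yields $\rho_{\hat g}(m,k)\le2C_1\Gamma(p_m,D_k)$ for all $k$.

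\begin{theorem}
\label{th4}
In the setting of Section \ref{sec4_1}, the minimax risk $\inf_{\tilde g}\rho_{\tilde g}(m,k)$ lies between two constant multiples of
\begin{align*}
p_m+\min\Big\{\frac{p_m(k\log K)^2}N,\ k\log K\Big\}.
\end{align*}
For each $k$, one penalty attains this order for all $m$. For each $m$, one penalty attains it for all $k$.
\end{theorem}

\subsection{Case of unknown sparsity and unknown model}
\label{sec5_3}

Consider the linear penalty $\pen(m)=2C_1\lambda p_m$ with $\lambda\ge1$. The orders of AIC and BIC correspond to $\lambda=1$ and $\lambda=\log N$. We always have $\Gamma(p_l,D_k)\le p_l+D_k$, and we have $\Gamma(p_l,D_k)\le2\lambda p_l$ if $D_k^2\le\lambda N$. Hence \eqref{upper} gives
\begin{align}
\rho_{\hat g}(m,k)\le7C_1\lambda p_m+C_1D_k\,1\{D_k^2>\lambda N\}.
\label{linear}
\end{align}

The jump in this bound cannot be avoided. By \eqref{sizes}, for each $x\in[1,\sqrt N]$ there is a model with $x\le p_l\le Ax$. Suppose that an estimator satisfies $\rho_{\tilde g}(l,0)\le\lambda p_l$ for all $l$, and that $D_k^2\ge2A\lambda N/c_1$. Choose $l$ with $N/D_k\le p_l\le AN/D_k$. Then $\Gamma(p_l,D_k)\ge D_k$, whereas $\lambda p_l\le c_1D_k/2$. Theorem \ref{th2} therefore gives $\rho_{\tilde g}(1,k)\ge c_1D_k/2$.

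Finally, we compare the risk with the minimax risk of Theorem \ref{th4}. If $D_k^2>\lambda N$, then $\Gamma(p_m,D_k)\ge D_k^2/N\ge D_k\sqrt{\lambda/N}$. It follows from \eqref{linear} that, for all $m$ and $k$,
\begin{align*}
\frac{\rho_{\hat g}(m,k)}{\Gamma(p_m,D_k)}\le C_1\big(7\lambda+\sqrt{N/\lambda}\big).
\end{align*}
This equals $8C_1N^{1/3}$ at $\lambda=N^{1/3}$. In the other direction, \eqref{sizes} allows us to choose $k$ with $N^{2/3}\le D_k\le2N^{2/3}\le N$, and $l$ with $N^{1/3}\le p_l\le AN^{1/3}$. Then
\begin{align*}
\Gamma(p_l,D_k)\ge N^{2/3},\qquad \Gamma(p_l,0)+\Gamma(p_1,D_k)\le6AN^{1/3}.
\end{align*}
By Theorem \ref{th2}, every estimator has a ratio $\rho_{\tilde g}/\Gamma$ of at least $c_1N^{1/3}/(6A)$ at $(l,0)$ or at $(1,k)$. We collect these conclusions.

\begin{theorem}
\label{th5}
Consider the setting of Section \ref{sec4_1}, and let $\lambda\ge1$.

(a) SDRIC with $\pen(m)=2C_1\lambda p_m$ satisfies \eqref{linear}.

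(b) Every estimator with $\rho_{\tilde g}(l,0)\le\lambda p_l$ for all $l$ has $\rho_{\tilde g}(1,k)\ge c_1D_k/2$ whenever $D_k^2\ge2A\lambda N/c_1$.

(c) The cost of selecting both the causal model and the confounders is given by
\begin{align*}
\frac{c_1}{6A}N^{1/3}\le\inf_{\tilde g}\max_{m,k}\frac{\rho_{\tilde g}(m,k)}{\Gamma(p_m,D_k)}\le8C_1N^{1/3}.
\end{align*}
The upper bound is attained by SDRIC with $\pen(m)=2C_1N^{1/3}p_m$.
\end{theorem}

To interpret (b), fix $\lambda$ and let $D_k$ be a large constant multiple of $\sqrt N$. Undetected confounding can then shift an overall effect by no more than a constant number of standard errors, so the smallest model can still be estimated at the parametric rate. The same confounding, concentrated in a subgroup of about $\sqrt N$ units, produces an apparent effect of constant size in that subgroup. A method that is efficient in unconfounded data has to report such an effect.

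\section{Extension}
\label{sec6}

Baba and Ninomiya (2021) also consider robustness to outliers as a third kind of robustness. For bounded outcomes, our criterion needs no modification for this purpose. We return to the general setting of Section \ref{sec2}. Suppose that, independently for each unit and with probability $\varepsilon(\bm z)$, the pair $(\bm t,y)$ is replaced by a draw from an arbitrary conditional distribution given $\bm z$, still with $y\in[0,1]$. Put $\bar\varepsilon=\E\{\varepsilon(\bm z)\}$. The quantities $R$, $g_m$, $\bm\nu$ and $D(P)$ continue to refer to the uncontaminated distribution. The contamination changes the conditional mean of any bounded function by at most $C\varepsilon(\bm z_i)$, and $T_\varepsilon\equiv\sum_i\varepsilon(\bm z_i)\le2N\bar\varepsilon+\xi$ by \eqref{sum}.

This affects the proof in four places. First, since $\Lambda_i\le2\Lambda_{i-1}$, we now have $\E(\Lambda_i\mid\mathcal F_{i-1})\le\{1+\varepsilon(\bm z_i)\}\Lambda_{i-1}$, and \eqref{capital} becomes $\log\Lambda_N\le T_\varepsilon+\xi$. Second, the right-hand side of \eqref{first} decreases by at most $CT_\varepsilon$. Third, $\beta_i$ in \eqref{decomp} gains a term bounded by $C\varepsilon(\bm z_i)$. The lemma therefore holds with $D(P)+N\bar\varepsilon$ in place of $D(P)$. Fourth, \eqref{emp} is now centered at the contaminated expectation of $\sum_i\ell_i$. By \eqref{design} and the Cauchy--Schwarz inequality, this differs from the uncontaminated expectation by at most
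\begin{align*}
CN\,\E\{\varepsilon(\bm z)|u^{(h)}(\bm z)|\}\le CN\|u\|\min\big(\sqrt{p_m}\,\bar\varepsilon,\sqrt{\bar\varepsilon}\big)\le\gamma N\|u\|^2+C\Omega(p_m,N\bar\varepsilon),
\end{align*}
with $\gamma$ as in Section \ref{sec3_3}. Thus \eqref{dev} holds with $D(P)+N\bar\varepsilon$, and the argument after \eqref{dev} is unchanged.

\begin{theorem}
\label{th6}
Under the assumptions of Section \ref{sec2} and the contamination just described, Theorem \ref{th1} holds for the uncontaminated risk, with a larger $C_0$ and with $D(P)$ replaced by $D(P)+N\bar\varepsilon$.
\end{theorem}

In this bound, one expected misrecorded observation counts as much as one unit in the logarithm of the number of working models.

\section{Conclusion}
\label{sec7}

We have constructed a doubly robust criterion for nested causal models that allows very long lists of working models, and bounded the risk of the selected model for every penalty. Under sparse logistic confounding and for causal models with a local basis, these criteria attain every attainable profile of worst-case risks, up to a constant factor. In that setting, a penalty proportional to the number of parameters is rate-optimal when $k\log K\le\sqrt N$. When no such bound is known, the data cannot supply the right penalty. The best guarantee relative to the minimax risk is then a factor of order $N^{1/3}$, and it is given by a penalty of order $N^{1/3}p$.

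The results concern orders of magnitude. We have not optimized the constants or studied the criterion numerically. Its value depends on the order of the observations, and its direct computation takes time proportional to the length of the lists, which is exponential in $k$ for sparse models. The lower bound uses rare covariates that are concentrated in a subgroup, so it does not apply if such covariate distributions are excluded or if the causal models have no local basis. The best penalty under such restrictions, for non-nested models and for time-varying treatments remains to be determined.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In {\it Second International Symposium on Information Theory}.

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. {\it J. R. Stat. Soc. B}, 80.

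Baba, T., Kanemori, T. and Ninomiya, Y. (2017). A $C_p$ criterion for semiparametric causal inference. {\it Biometrika}, 104.

Baba, T. and Ninomiya, Y. (2021). Doubly robust criterion for causal inference. arXiv preprint.

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. {\it Biometrics}, 61.

Barron, A., Birg\'e, L. and Massart, P. (1999). Risk bounds for model selection via penalization. {\it Probab. Theory Related Fields}, 113.

Baybutt, A. and Navjeevan, M. (2023). Doubly-robust inference for conditional average treatment effects with high-dimensional controls. arXiv preprint.

Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. {\it C. R. Math. Acad. Sci. Paris}, 334.

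Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. {\it Ann. Statist.}, 24.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. {\it Ann. Statist.}, 45.

Foster, D. J. and Syrgkanis, V. (2023). Orthogonal statistical learning. {\it Ann. Statist.}, 51.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Han, P. and Wang, L. (2013). Estimation with missing data: beyond double robustness. {\it Biometrika}, 100.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. {\it Electron. J. Stat.}, 4.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. {\it Ann. Statist.}, 52.

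Lan, H. and Syrgkanis, V. (2024). Causal Q-aggregation for CATE model selection. In {\it Proc. AISTATS}.

Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces}. Springer.

Liu, H. and Gao, C. (2019). Density estimation with contamination: minimax rates and theory of adaptation. {\it Electron. J. Stat.}, 13.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. {\it Ann. Statist.}, 44.

Platt, R. W., Brookhart, M. A., Cole, S. R., Westreich, D. and Schisterman, E. F. (2013). An information criterion for marginal structural models. {\it Stat. Med.}, 32.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. {\it Stat. Med.}, 16.

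Scharfstein, D. O., Rotnitzky, A. and Robins, J. M. (1999). Adjusting for nonignorable drop-out using semiparametric nonresponse models. {\it J. Amer. Statist. Assoc.}, 94.

Shibata, R. (1981). An optimal selection of regression variables. {\it Biometrika}, 68.

Smucler, E., Rotnitzky, A. and Robins, J. M. (2019). A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts. arXiv preprint.

Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. {\it Ann. Statist.}, 48.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. In {\it Proc. AISTATS}.

Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. {\it Ann. Statist.}, 52.

}

\end{document}
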